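\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\bsig}{\bar\Sigma}
\newcommand{\xhat}{\hat x}
\newcommand{\xih}{\hat\xi}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tr}{\operatorname{tr}}

\title{Linear-Quadratic Dual Control Under Bilinear Observations\\ Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

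\begin{document}
\maketitle

\begin{abstract}
When a controller's actions determine what it observes, the optimal policy can outperform both open-loop (OL) and certainty-equivalent (CE) control by an amount linear in the horizon $T$. We ask whether this gain can be computed, or collected, efficiently. We answer the question for stable linear-quadratic systems of arbitrary dimension with Gaussian noise, unconstrained actions, and a scalar bilinear observation. Our main result is that approximating the gain per round to inverse-polynomial accuracy is PSPACE-complete, even when the state matrix satisfies $A^2=0$ and the conditioning of the instance is bounded by an absolute constant. Without the bound on conditioning, the gain is PSPACE-hard to approximate within a factor $2^{L^{1-\gamma}}$, where $L$ is the input length and $\gamma>0$ is arbitrary. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no efficient controller is guaranteed even an inverse-polynomial fraction of the gain. In the other direction, for fixed conditioning and fixed $\varepsilon$, we compute a controller within $\varepsilon T$ of optimal in time polynomial in the dimension, with an exponent independent of both parameters. The hardness comes from an identity showing that two sensing channels that share one measurement force a binary choice between them.
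\end{abstract}

\section{Introduction}

A controller that cannot see the state may have to pay for information by acting in ways that are poor for control. This is the dual control problem \citep{feldbaum,barshalom}. It disappears in the classical linear-quadratic-Gaussian (LQG) model, where two Riccati equations give the optimal policy. It returns once the observation is bilinear in the action and the state. The posterior is still Gaussian, but the separation principle fails and the dynamic program is nonconvex \citep{sattar}. \citet{cao} approach this program by model predictive control in belief space.

\citet{maynard} recently quantified what is at stake. For a scalar state and a scalar action, they found a range of instances in which a probing policy gains $\Omega(T)$ over both open-loop and certainty-equivalent control. They left open the multivariate case and the design of better probing policies. Their result also bears on the choice of benchmark in online learning. Regret bounds for bandits with latent linear dynamics compare against open-loop sequences \citep{choi,hwang}, and a linear gap suggests comparing against the optimal policy instead. Both directions lead to the same question: how much of the gap can an efficient algorithm close?

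Dual control is usually described as intractable, but the hardness theorems we know of do not cover this model. They concern finite partially observed Markov decision processes \citep{pt,lusena}, selection from a finite set of sensors \citep{zhang}, or indefinite quadratic optimization over a hypercube \citep{choi}. In each case, discrete choices are built into the problem. Here the actions range over $\R^p$, the cost is strictly convex, and the system is stable and time invariant. Any hardness must come from the dual effect. On the algorithmic side, filter stability helps with planning in finite models \citep{golowich}, but gridding a Gaussian belief space takes time exponential in the dimension.

We study the model of \citet{maynard} in every dimension. Let $g$ be the long-run advantage per round of optimal over open-loop control. Let $L$ be the input length, and let $\kappa$ be a dimension-free measure of conditioning, defined in Section~\ref{sec:prelim}. We prove three results.
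\begin{enumerate}
\item Approximating $g$ to inverse-polynomial additive accuracy is PSPACE-complete. Hardness holds with $A^2=0$ and constant $\kappa$. On the hard instances CE and OL control coincide, so the result also covers the suboptimality of CE.
\item No useful multiplicative approximation exists unless $\mathrm{P}=\mathrm{PSPACE}$. Moreover, unless $\mathrm{PSPACE}=\mathrm{BPP}$, no efficient controller always collects an inverse-polynomial fraction of the gap, and none has regret $\mathrm{poly}(L)\,T^{1-\gamma}$ against the optimal policy. This holds even though the model is known.
\item High dimension alone does not cause hardness. A controller within $\varepsilon T$ of optimal can be computed in time $F(\kappa,\varepsilon)\,\mathrm{poly}(L)$.
\end{enumerate}
Table~\ref{tab:regimes} collects these statements.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c}
\hline
Accuracy for $g$ & Conditioning $\kappa$ & Complexity\\
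\hline
additive, constant & constant & polynomial time\\
additive, $1/\mathrm{poly}(L)$ & large constant or $\mathrm{poly}(L)$ & PSPACE-complete\\
factor $\mathrm{poly}(L)$ & $\mathrm{poly}(L)$ & PSPACE-hard\\
factor $2^{L^{1-\gamma}}$ & unrestricted & PSPACE-hard\\
\hline
\end{tabular}
\caption{The complexity of the gap between optimal and open-loop control. The state and action dimensions are unrestricted in every row.}
\label{tab:regimes}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, also for a stacked sequence of vectors, and $\|\cdot\|$ for the spectral norm. Given $\kappa\ge2$, the relation $X\lesssim Y$ means $X\le\kappa^cY$ for an absolute constant $c$, and $O_*(Y)$ denotes a quantity $X$ with $|X|\lesssim Y$. Neither notation hides any dependence on dimension.

\paragraph{Problem setting.}
The state $x_t\in\R^n$, action $u_t\in\R^p$, and observation $y_t\in\R$ satisfy
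\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=u_t^\top Cx_t+z_t .
\]
The variables $w_t\sim\Ncal(0,\Sigma_w)$, $z_t\sim\Ncal(0,\sigma_z^2)$, and $x_0\sim\Ncal(\mu_x,\bsig)$ are independent, where $\bsig=A\bsig A^\top+\Sigma_w$. The stage cost is
\[
c(x,u)=x^\top Qx+u^\top Ru+2u^\top Sx .
\]

\paragraph{Conditioning.}
An instance is \emph{$\kappa$-conditioned} if
\[
\|A^j\|\le\kappa e^{-j/\kappa}\ \ (j\ge0),\qquad \|B\|,\ \|C\|,\ |\mu_x|\le\kappa,
\]
and $\sigma_z^2$ and the eigenvalues of $\Sigma_w$ and of $\bigl(\begin{smallmatrix}Q&S^\top\\S&R\end{smallmatrix}\bigr)$ lie in $[1/\kappa,\kappa]$. An instance satisfies the standing assumptions of \citet{maynard} exactly when it is $\kappa$-conditioned for some $\kappa$. Note that $\|\bsig\|\lesssim1$.

\paragraph{Policies and objectives.}
A policy chooses $u_t$ as a measurable function of $(y_0,\dots,y_{t-1})$. These observations generate the $\sigma$-field $\Fcal_t$. Put
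\[
J_T(\pi)=\E_\pi\sum_{t=0}^Tc(x_t,u_t),\qquad R_T(\pi,\pi')=J_T(\pi')-J_T(\pi).
\]

\paragraph{Benchmark policies.}
We write $J_T(\pi^\star)$ for the infimum of $J_T$ over all policies; randomization does not lower it. The policy $\pi^{OL}$ is the best deterministic action sequence. The policy $\pi^{CE}$ plays $K_t\xhat_t$, where $K_t$ is the optimal gain under full observation and $\xhat_t=\E[x_t\mid\Fcal_t]$. If $\mu_x=0$, both equal the policy $0$ that always plays zero.

\paragraph{Computational model.}
Instances have rational entries, and $L$ is their length in bits. An \emph{efficient controller} is a randomized algorithm that is given the instance and $T$, reads each observation to polynomially many binary digits, and outputs its actions in total time $\mathrm{poly}(L,T)$.

\section{The Performance Gap as a Computational Problem}

We first state the main theorem, and then describe the coordinates in which all of the proofs work.

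\subsection{Overview of the Main Results}

Define
\[
g=\lim_{T\to\infty}\frac{R_T(\pi^\star,\pi^{OL})}{T}.
\]
The limit exists by Proposition~\ref{prop:blocks}. The promise problem \textsc{Gap} takes as input a $\kappa$-conditioned instance, a rational $\theta$, and integers $\kappa$ and $1/\varepsilon$ written in unary. It asks whether $g\ge\theta+\varepsilon$ or $g\le\theta$.

\begin{theorem}\label{thm:main}
\textsc{Gap} is PSPACE-complete. It remains PSPACE-hard on instances with
\[
\kappa=192,\qquad A^2=0,\qquad \Sigma_w=I,\qquad \sigma_z^2=1,\qquad \mu_x=0 .
\]
\end{theorem}

Appendix~\ref{app:hard} proves hardness and Appendix~\ref{app:alg} proves membership. Theorem~\ref{thm:mult} extends the hardness to multiplicative approximation. Theorem~\ref{thm:scheme} shows that it disappears when both $\kappa$ and $\varepsilon$ are fixed.

\subsection{Kalman Filtering and Innovations}

Under every policy, $x_t$ given $\Fcal_t$ has law $\Ncal(\xhat_t,\Sigma_t)$ \citep{sattar}. The Kalman filter reads
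\begin{equation}\label{eq:filter}
\xhat_{t+1}=A\xhat_t+Bu_t+\phi_tZ_t,\qquad
\Sigma_{t+1}=A\bigl(\Sigma_t^{-1}+\sigma_z^{-2}C^\top u_tu_t^\top C\bigr)^{-1}A^\top+\Sigma_w,
\end{equation}
where
\[
\phi_t=\frac{A\Sigma_tC^\top u_t}{(\sigma_z^2+u_t^\top C\Sigma_tC^\top u_t)^{1/2}},\qquad
Z_t=\frac{y_t-u_t^\top C\xhat_t}{(\sigma_z^2+u_t^\top C\Sigma_tC^\top u_t)^{1/2}} .
\]
By induction $\Sigma_w\preceq\Sigma_t\preceq\bsig$, so $|\phi_t|\le\|A\|\,\|\bsig\|^{1/2}\lesssim1$.

The innovation $Z_t$ is standard Gaussian and independent of $\Fcal_t$. Given the past, $y_t$ and $Z_t$ determine each other. We may therefore regard a policy as a rule choosing $u_t$ from $Z_0,\dots,Z_{t-1}$, where the $Z_t$ are i.i.d.\ under every policy.

\section{Results}

\subsection{Regret Decomposition}

We separate the effect of the actions on the state from the information they produce. Write $\xhat_t=v_t+A^t\mu_x+\xih_t$, where
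\[
v_t=\sum_{s<t}A^{t-1-s}Bu_s,\qquad \xih_t=\sum_{s<t}A^{t-1-s}\phi_sZ_s .
\]
Define
\[
q_T(u)=\sum_{t=0}^Tc(v_t,u_t),\qquad S_j=S+B^\top\sum_{0\le i<j}(A^i)^\top QA^{i+1}.
\]

\begin{proposition}\label{prop:decomp}
Every policy of finite cost satisfies
\[
J_T(0)-J_T(\pi)=-\E\Bigl[q_T(u)+2\sum_{t=0}^Tu_t^\top S_{T-t}(A^t\mu_x+\xih_t)\Bigr].
\]
\end{proposition}

A \emph{block policy} of length $H$ has square-integrable actions and plays zero from round $H$ on. Its \emph{payoff} is the expectation of
\[
\Psi_H(u,Z)=-q_\infty(u)-2\sum_{t<H}u_t^\top S_\infty\xih_t .
\]
When $\mu_x=0$, the payoff equals $\lim_T\bigl(J_T(0)-J_T(\pi)\bigr)$. Let $V_H\ge0$ be the supremum of the payoffs. The \emph{repetition} of a block policy alternates between running it on $H$ fresh innovations and playing zero for $\lceil\sqrt H\rceil$ rounds.

\begin{proposition}\label{prop:blocks}
The limit $g$ exists, and for all $H,T\ge1$,
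\[
|g-V_H/H|\lesssim H^{-1/2},\qquad |R_T(\pi^\star,\pi^{OL})-gT|\lesssim T^{2/3}.
\]
If a block policy has payoff at least $V_H-\eta H$, with $\eta\le1$, then for $T\ge H$ its repetition $\pi$ satisfies
\[
R_T(\pi^\star,\pi)\le\eta T+O_*\bigl(T/\sqrt H+H\bigr).
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:regret}. The bound on $R_T(\pi^\star,\pi^{OL})-gT$ transfers the hardness in Theorem~\ref{thm:main} to horizons of polynomial length.

\subsection{Binary Choices From a Shared Measurement}

Suppose that a probe $a=(a^-,a^+)$ measures a standard Gaussian vector through unit noise. The resulting estimate has covariance $aa^\top/(1+|a|^2)$. Give the two channels prices $k_\pm^2$ per unit of probing energy, and values $(k_\pm+\lambda)^2$ per unit of explained variance. The net value of the probe is
\[
\Gamma(a)=\sum_\pm\Bigl(\frac{(k_\pm+\lambda)^2|a^\pm|^2}{1+|a|^2}-k_\pm^2|a^\pm|^2\Bigr).
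\]

\begin{lemma}\label{lem:identity}
Let $k_\pm>0$, $s_\pm=k_\pm|a^\pm|^2$, and $M=(k_+-k_-)^2/(k_+k_-)$. Then
\[
\Gamma(a)=\lambda^2-\frac{(\lambda-s_--s_+)^2+M\,s_-s_+}{1+|a|^2}.
\]
\end{lemma}

Each channel alone can earn $\lambda^2$, but using both at once incurs the penalty $Ms_-s_+$. A good controller therefore picks one channel in each round, and this choice is a bit. The signs of the innovations supply random bits. A convex penalty on consecutive actions makes the action vector keep a record of earlier bits. With these ingredients the control problem can simulate a game against nature in the sense of \citet{papa}.

A \emph{game} has variables $b_1,\dots,b_N\in\{\pm1\}$, with $N\ge2$, which are set in order. Those with index in a set $\Ccal$ are fair coins. The others are chosen by a player who sees all earlier variables. There are at most $N$ clauses, each consisting of three literals $\pm b_i$. The player wins if every clause has exactly one literal equal to $+1$. In a \emph{yes-game}, some strategy always wins. In a \emph{no-game}, every strategy wins with probability at most $1/2$. Distinguishing the two is PSPACE-hard (Lemma~\ref{lem:game}).

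\begin{proposition}\label{prop:reduction}
Fix a game and integers $m\ge2$ and $\lambda\ge0$. Put
\[
P=2000N^4,\qquad \delta=\frac1{512N^3},\qquad k=mP(\lambda+1).
\]
In time $\mathrm{poly}(N,\log k)$ one can construct a $12m^4$-conditioned instance of length $\mathrm{poly}(N)\log k$, with $A^2=0$, $\Sigma_w=I$, $\sigma_z^2=1$, and $\mu_x=0$, such that
\[
k^4g\ge(\lambda+\delta)^2\ \text{ for a yes-game},\qquad
k^4g\le\lambda^2+P^2/m^2\ \text{ for a no-game}.
\]
\end{proposition}

The proofs of Lemma~\ref{lem:identity} and Proposition~\ref{prop:reduction} are in Appendix~\ref{app:reduction}.

\subsection{Inapproximability of the Optimal-Control Advantage}

Taking $m=2$ and $\lambda$ large gives the hardness in Theorem~\ref{thm:main}. Taking $\lambda=0$ and $m$ large gives the following.

\begin{theorem}[Multiplicative Hardness]\label{thm:mult}
Fix $\gamma\in(0,1)$. Given an instance with $\mu_x=0$ and a rational $\theta>0$, it is PSPACE-hard to distinguish $g\le\theta$ from $g\ge2^{L^{1-\gamma}}\theta$. For every fixed $c$, it is PSPACE-hard to distinguish $g\le\theta$ from $g\ge L^c\theta$, even when $\kappa$ and $1/\theta$ are polynomial in $L$.
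\end{theorem}

A controller does not have to compute $g$ in order to perform well. However, its performance can be estimated by simulation, so the hardness applies to controllers too.

\begin{corollary}\label{cor:control}
Fix $c>0$ and $\gamma\in(0,1)$. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no efficient controller $\pi$ has either of the following guarantees.
\begin{enumerate}
\item[(i)] For all $192$-conditioned instances and all $T\ge1$,
\[
R_T(\pi^\star,\pi)\le L^cT^{1-\gamma}.
\]
\item[(ii)] For all $\kappa$, all $\kappa$-conditioned instances, and all $T\ge1$,
\[
R_T(\pi,\pi^{CE})\ge L^{-c}R_T(\pi^\star,\pi^{CE})-(\kappa L)^cT^{1-\gamma}.
\]
\end{enumerate}
\end{corollary}

Appendix~\ref{app:hard} proves both results. Part~(i) also applies to learning algorithms, which know less about the model. Part~(ii) applies to any polynomial-time probing rule or receding-horizon scheme.

\begin{remark}[No cross term]
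These hardness results also hold with $S=0$, if $A^2=0$ is relaxed to $A^3=0$. Append an unobserved state $\tilde x_{t+1}=(x_t,u_t)+\tilde w_t$, with independent standard Gaussian noise, and use the stage cost $\frac18|(x,u)|^2+c(\tilde x)-\frac18|\tilde x|^2$. This is positive definite because our instances have $c(x,u)\ge\frac14|(x,u)|^2$. Every block policy keeps its payoff, so $g$ is unchanged.
\end{remark}

\subsection{An Approximation Scheme}

\begin{theorem}[Fixed Accuracy Regime]\label{thm:scheme}
There are an absolute constant $c$, a function $F$, and a deterministic algorithm with the following property. Given $\kappa$, a $\kappa$-conditioned instance, and $\varepsilon\in(0,1)$, it runs in time $F(\kappa,\varepsilon)L^c$. It returns $\hat g$ with $|\hat g-g|\le\varepsilon$ and a policy $\pi$ with
\[
R_T(\pi^\star,\pi)\le\varepsilon T\qquad\text{for all }T\ge(\kappa/\varepsilon)^c .
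\]
The policy runs the Kalman filter and reads its actions from a decision tree whose number of nodes depends only on $\kappa$ and $\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. The error per round is $\varepsilon$ in every dimension, although the cost per round grows linearly with $n$. After the innovations are quantized, the payoff of a decision tree depends on its actions through a bounded number of quadratic forms. We compute a subspace of bounded dimension on which these forms attain, up to a small error, all of their joint values, and then search that subspace.

Our $F$ is triply exponential in a power of $\kappa/\varepsilon$, so the algorithm is not practical. Unless $\mathrm{P}=\mathrm{PSPACE}$, Theorem~\ref{thm:main} rules out a polynomial dependence on $1/\varepsilon$ at $\kappa=192$. Multiplying the cost in that reduction by $k^4$ likewise rules out a polynomial dependence on $\kappa$ at fixed $\varepsilon$.

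\section{Conclusion}

The dual effect by itself makes linear-quadratic control as hard as any problem in PSPACE. It does so without constraints, instability, long memory in the plant, or unknown parameters. In the worst case, efficient controllers cannot collect an inverse-polynomial share of the advantage of optimal control, unless $\mathrm{PSPACE}=\mathrm{BPP}$. For well-conditioned systems they can collect all but $\varepsilon$ per round, in any dimension. Our hard instances use a growing number of inputs, and the single-input case remains open. So does the best dependence on $\varepsilon$ in Theorem~\ref{thm:scheme}.

\appendix

\section{Regret Decomposition}\label{app:regret}

Here we prove Propositions~\ref{prop:decomp} and~\ref{prop:blocks}. Lemma~\ref{lem:restart} shows that the filter forgets its initial condition, uniformly over all actions. Lemma~\ref{lem:cut} uses this to cut a long horizon into blocks.

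\subsection{Proof of Proposition~\ref{prop:decomp}}

\begin{proof}
Since $c(x,u)\ge|u|^2/\kappa$, the actions are square integrable. The process $x_t^0=x_t-v_t$ is the state under the zero policy, and
\[
c(x_t,u_t)-c(x_t^0,0)=c(v_t,u_t)+2u_t^\top Sx_t^0+2\sum_{s<t}u_s^\top B^\top(A^{t-1-s})^\top Qx_t^0 .
\]
For $s\le t$ we have $\E[x_t^0\mid\Fcal_s]=A^{t-s}(A^s\mu_x+\xih_s)$. Take expectations, sum over $t$, and collect the terms containing each $u_s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:blocks}}

\begin{proof}
The vectors $\phi_s$ are bounded and depend only on the actions. Hence, for fixed $u$, the map $Z\mapsto\xih$ is linear, and its norm is $\lesssim1$ by Young's convolution inequality. Also $|u|^2/\kappa\le q_\infty(u)\lesssim|u|^2$. Therefore
\begin{equation}\label{eq:coercive}
\Psi_H(u,Z)\le-\frac{|u|^2}{2\kappa}+O_*(|Z|^2),\qquad
|\Psi_H(u,Z)-\Psi_H(u,Z')|\lesssim|u|\,|Z-Z'| .
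\end{equation}
In particular $V_H\lesssim H$, and a block policy with payoff at least $-H$ has $\E|u|^2\lesssim H$. The same argument applied to Proposition~\ref{prop:decomp} shows that $J_T(\pi)\le J_T(0)+1$ implies $\E|u|^2\lesssim T$.

\emph{Upper bound.} Let $T\ge H$, and let $\pi$ have cost at most $J_T(\pi^\star)+1$. Apply Lemma~\ref{lem:cut} with intervals of length $H$ and a uniformly random offset. Two rounds $s,t$ are separated with probability at most $|t-s|/H$. So some offset gives $X\lesssim T/H$, where $X$ is the cross term in that lemma.

Conditionally on earlier innovations, the actions in an interval form a block policy. Thus every early interval contributes at most $V_H$. Each of the at most two late intervals contributes at most $O_*(H)$, as in \eqref{eq:coercive}. Hence
\begin{equation}\label{eq:upper}
R_T(\pi^\star,\pi^{OL})\le TV_H/H+O_*(T/\sqrt H+H).
\end{equation}

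\emph{Lower bound.} Let $\pi$ repeat a block policy with payoff $V\ge-H$. Then $|V|\lesssim H$ and $\E|u|^2\lesssim T$. Apply Lemma~\ref{lem:cut} to the periods of $\pi$. Nonzero actions in different periods are at least $\sqrt H$ rounds apart, so $X\lesssim Te^{-\sqrt H/\kappa}\lesssim T/\sqrt H$. Each early period contributes exactly $V$, and each late one contributes $O_*(H)$. Hence
\begin{equation}\label{eq:lower}
R_T(\pi,\pi^{OL})\ge TV/H-O_*(T/\sqrt H+H).
\end{equation}

Subtracting \eqref{eq:lower} from \eqref{eq:upper} gives the claim about repetitions. Letting $V\uparrow V_H$ gives
\[
|R_T(\pi^\star,\pi^{OL})/T-V_H/H|\lesssim H^{-1/2}+H/T .
\]
Send $T\to\infty$ and then $H\to\infty$ to see that $g$ exists. Sending only $T\to\infty$ gives $|g-V_H/H|\lesssim H^{-1/2}$. The remaining bound follows with $H=\lceil T^{2/3}\rceil$.
\end{proof}

\subsection{Lemmas}

The first lemma is a form of the known contraction of the Riccati map \citep{bougerol}.

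\begin{lemma}\label{lem:restart}
Restart the recursions for $(\xih_t,\Sigma_t)$ from $(0,\bsig)$ at round $t_0$, keeping the same actions and innovations, and call the result $(\xih'_t,\Sigma'_t)$. Then $\sum_{t\ge t_0}\E|\xih_t-\xih_t'|^2\lesssim1$.
\end{lemma}

\begin{proof}
Let $\rho=1/(\kappa\|\bsig\|)$, so that $\Sigma_w\succeq\rho\bsig$. Suppose that $\Sigma_t\preceq\Sigma_t'\preceq(1+\eta)\Sigma_t$. This holds at $t_0$ with $\eta=1/\rho$. The inverted matrices in \eqref{eq:filter} then satisfy the same two inequalities, so
\[
\Sigma_{t+1}\preceq\Sigma'_{t+1}\preceq\Sigma_{t+1}+\eta(\Sigma_{t+1}-\Sigma_w)\preceq\bigl(1+(1-\rho)\eta\bigr)\Sigma_{t+1}.
\]
Thus $\|\Sigma_t-\Sigma_t'\|\lesssim e^{-\rho(t-t_0)}$.

For $\Sigma_w\preceq\Sigma\preceq\bsig$ we have $|C^\top u|^2\le\kappa(\sigma_z^2+u^\top C\Sigma C^\top u)$. Differentiating $\phi$ in $\Sigma$ therefore gives a Lipschitz constant $\lesssim1$, uniformly in $u$. So $|\phi_s-\phi'_s|\lesssim e^{-\rho(s-t_0)}$ for $s\ge t_0$. By Minkowski's inequality,
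\[
\bigl(\E|\xih_t-\xih'_t|^2\bigr)^{1/2}\lesssim\sum_{s<t_0}e^{-(t-s)/\kappa}+\sum_{t_0\le s<t}e^{-(t-s)/\kappa}e^{-\rho(s-t_0)} .
\]
The sum of the right side over $t\ge t_0$ is $\lesssim1$, and hence so is the sum of its squares.
\end{proof}

For the next lemma, let $1\le H\le T$. Partition $\{0,\dots,T\}$ into intervals of a common length in $[H,2H]$, except that the first and last may be shorter. An interval is \emph{late} if it meets the last $H$ rounds, and \emph{early} otherwise. Let $u^I$ be $u$ set to zero outside $I$, and let $\xih^I$ be restarted at the beginning of $I$. For late $I$, put
\[
\Psi^I=-q_T(u^I)-2\sum_{t\in I}u_t^\top S_{T-t}\xih^I_t .
\]
For early $I$, use the same formula with $q_\infty$ and $S_\infty$.

\begin{lemma}\label{lem:cut}
If $\E|u|^2\lesssim T$, then
\[
R_T(\pi,\pi^{OL})=\sum_I\E\Psi^I+O_*\bigl(T/\sqrt H+X\bigr),
\]
where $X$ is the sum of $e^{-|t-s|/\kappa}\,\E[|u_s||u_t|]$ over all $s,t$ in different intervals.
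\end{lemma}

\begin{proof}
For deterministic $u$, Proposition~\ref{prop:decomp} bounds the advantage over the zero policy by $-|u|^2/\kappa+O_*(|u|)$. Hence $0\le J_T(0)-J_T(\pi^{OL})\lesssim1$.

Now apply Proposition~\ref{prop:decomp} to $\pi$ and make four changes.
\begin{enumerate}
\item Dropping $A^t\mu_x$ costs $O_*(\sqrt T)$, by Cauchy--Schwarz.
\item Replacing $\xih$ by $\xih^I$ costs $O_*(\sqrt T\sqrt{T/H})$, by Lemma~\ref{lem:restart} and Cauchy--Schwarz.
\item Replacing $q_T(u)$ by $\sum_Iq_T(u^I)$ costs $O_*(X)$, because the $(s,t)$ block of the form $q_T$ has norm $\lesssim e^{-|t-s|/\kappa}$.
\item Passing to $q_\infty$ and $S_\infty$ on early intervals costs $O_*(Te^{-H/\kappa})=O_*(T/H)$.\qedhere
\end{enumerate}
\end{proof}

\section{Binary Choices From a Shared Measurement}\label{app:reduction}

This section proves Proposition~\ref{prop:reduction}. In the instance we build, the controller may start a copy of the game in any round and at any amplitude. Lemma~\ref{lem:thread} shows that a copy of a no-game can be profitable only if it uses both channels at once. Lemma~\ref{lem:mix} shows that the sensing loss outweighs that profit, up to a small constant per round.

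\subsection{Proof of Proposition~\ref{prop:reduction}}

\paragraph{The system.}
Let $d=(N+1)^2$, and index the coordinates of $\R^d$ by pairs $(j,i)\in\{0,\dots,N\}^2$. We think of $j$ as a stage of the game and of $i$ as a register. The action is $u=(a,e)$ and the state is $x=(f,h,o)$, where all five blocks lie in $\R^{2d}$. With independent standard Gaussian noises and $\mu_x=0$, set
\[
f_{t+1}=w_t^f,\qquad h_{t+1}=f_t+w_t^h,\qquad o_{t+1}=a_t+w_t^o,\qquad y_t=a_t^\top f_t+z_t .
\]
Then $A^2=0$ and $\|A\|=\|B\|=\|C\|=1$. Put $\omega_t=(1+|a_t|^2)^{-1/2}$. Since $f_t$ is independent of $\Fcal_t$,
\begin{equation}\label{eq:hhat}
Z_t=\omega_ty_t,\qquad \hat h_{t+1}:=\E[h_{t+1}\mid\Fcal_{t+1}]=\omega_tZ_ta_t,\qquad \hat h_0=0 .
\end{equation}

\paragraph{The cost.}
Let $k_-=k^2$ and $k_+=m^2k^2$. The constant of Lemma~\ref{lem:identity} is then $M=(m-1/m)^2\ge m^2/2$. For any vector $a=(a^-,a^+)\in\R^{2d}$, define
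\[
\alpha^\pm(a)=\sqrt{k_\pm}\,a^\pm,\qquad \chi(a)=\alpha^+(a)+\alpha^-(a),\qquad \psi(a)=\alpha^+(a)-\alpha^-(a).
\]
Thus $s_\pm=|\alpha^\pm|^2$, and $a$ uses at most one channel exactly when $\psi(a)=\pm\chi(a)$. Choose a rational $\beta$ with $O(\log N)$ bits such that
\begin{equation}\label{eq:beta}
\frac2{64N}\le|\Ccal|\sqrt{2/\pi}-\beta\le\frac3{64N}.
\end{equation}
The game is encoded by the quadratic form
\begin{align*}
\Gcal(x,a)={}&P\sum_{0\le i<j\le N}\bigl(\chi(a)_{j,i}-\chi(o)_{j-1,i}\bigr)^2
+P\sum_{j=1}^N\bigl(\chi(a)_{j,j}-\psi(a)_{j,0}\bigr)^2\\
&+P\sum_{\text{clauses}}\Bigl(\chi(a)_{N,0}+\sum_{\text{literals }\pm b_i}\pm\chi(a)_{N,i}\Bigr)^2\\
&+\beta\,\chi(a)_{0,0}^2-\sum_{j\in\Ccal}\psi(a)_{j,0}\,\chi(h)_{j-1,0}.
\end{align*}
The three penalties copy the registers forward, record the new bit, and check the clauses. The last line charges a fee for starting a game and pays a reward for following the coins.

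Let $\Theta=\operatorname{diag}\bigl((k_-+\lambda)I_d,(k_++\lambda)I_d\bigr)$, and define the stage cost by
\begin{equation}\label{eq:cost}
\begin{split}
k^4c(x,u)={}&k^4|e|^2-2k^2e^\top\Theta h+\sum_\pm k_\pm^2|a^\pm|^2\\
&+k^4\Bigl(|f|^2+10m^4|h|^2+\tfrac12|o|^2-\tfrac12|a|^2\Bigr)+\Gcal(x,a).
\end{split}
\end{equation}

\paragraph{Conditioning.}
We have $\|\Theta\|\le2m^2k^2$ and $4m^2|e||h|\le\frac12|e|^2+8m^4|h|^2$. It follows that the form $c-k^{-4}\Gcal$ has eigenvalues in $[\frac12,11m^4]$.

Each coordinate of $\chi$ or $\psi$ is a linear functional of norm at most $2mk$. The penalties consist of at most $2N^2$ squares, each of a sum of at most four such functionals. Also $|\beta|\le N$. Hence
\[
|\Gcal(x,a)|\le(128PN^2+8N)\,m^2k^2\,|(x,u)|^2\le\tfrac14k^4|(x,u)|^2 .
\]
So $c$ has eigenvalues in $[\frac14,12m^4]$, and the instance is $12m^4$-conditioned. All of its entries are rationals with $O(\log k)$ bits.

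\paragraph{The payoff.}
Fix a block policy of length $H$. Set $a_t=0$ for $t<0$, and extend $(Z_t)$ to an i.i.d.\ sequence indexed by all integers. The \emph{copy started at round $t$} consists of
\[
\chi^j_i=\chi(a_{t+j})_{j,i},\qquad \psi^j=\psi(a_{t+j})_{j,0},\qquad 0\le i,j\le N .
\]
Its amplitude is $r=\chi^0_0$. Define its squared error, its mixing, and its profit by
\begin{align*}
\Ecal_t&=\sum_{i<j}(\chi^j_i-\chi^{j-1}_i)^2+\sum_{j\ge1}(\chi^j_j-\psi^j)^2+\sum_{\text{clauses}}\Bigl(\chi^N_0+\sum\pm\chi^N_i\Bigr)^2,\\
\Ical_t&=\sum_{j=0}^N\bigl|\alpha^-(a_{t+j})_{j,0}\;\alpha^+(a_{t+j})_{j,0}\bigr|,\\
Y_t&=\sum_{j\in\Ccal}\omega_{t+j-1}\,\psi^j\chi^{j-1}_0\,Z_{t+j-1}-\beta r^2-P\Ecal_t .
\end{align*}

We compare the expectation of \eqref{eq:cost} with its value under the zero policy. The terms $|f|^2$ and $|h|^2$ do not depend on the policy. The noise in $o$ is independent of all actions, so we may replace $o_t$ by $a_{t-1}$. The terms $\frac12|o|^2-\frac12|a|^2$ then telescope to zero. In the terms linear in $h_t$ we may replace $h_t$ by $\hat h_t$. Completing the square in $e_t$ and using \eqref{eq:hhat}, we obtain
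\begin{equation}\label{eq:payoff}
k^4\,\E\Psi_H=\sum_{t=0}^{H-1}\E\,\Gamma(a_t)+\sum_{t=-N}^{H-1}\E\,Y_t-\sum_{t=0}^H\E\,|k^2e_t-\Theta\hat h_t|^2 .
\end{equation}

\paragraph{Yes-games.}
Let $s=\lambda+\delta$ and $r=\sqrt{s/(N+1)}$. Play copies of the game back to back, each lasting $N+1$ rounds. In a copy started at round $t$, set $b_0=1$. At stage $j\ge1$, set $b_j=\operatorname{sign}Z_{t+j-1}$ if $j\in\Ccal$, and follow a winning strategy otherwise. Choose $a_{t+j}$ so that
\[
\chi(a_{t+j})_{j,\cdot}=r\,(1,b_1,\dots,b_j,1,\dots,1),
\]
all other rows of $\chi(a_{t+j})$ vanish, and $\psi(a_{t+j})=b_j\chi(a_{t+j})$. Always play $e_t=k^{-2}\Theta\hat h_t$, and end the block with one round in which $a=0$. The last sum in \eqref{eq:payoff} is then zero.

In each round of a copy, $s_-s_+=0$ and $s_-+s_+=s$. Lemma~\ref{lem:identity} gives $\Gamma\ge\lambda^2-\delta^2$. Each copy that we start has $\Ecal_t=0$, and $Y_t=0$ at all other starting times. Moreover,
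\[
\omega\ge1-s/k^2\ge1-\frac1{64N^2}.
\]
Since $\E|Z|=\sqrt{2/\pi}$, \eqref{eq:beta} gives $\E Y_t\ge r^2/(64N)$ for each started copy. Per round, this is $s/(64N(N+1)^2)\ge2\delta s$. Letting $H\to\infty$ and using Proposition~\ref{prop:blocks},
\[
k^4g\ge\lambda^2-\delta^2+2\delta(\lambda+\delta)=(\lambda+\delta)^2 .
\]

\paragraph{No-games.}
Lemma~\ref{lem:thread} gives $\E Y_t\le P\,\E\Ical_t$ for every $t$. Each pair of a round and a stage belongs to exactly one copy. So Cauchy--Schwarz gives
\[
\sum_t\Ical_t\le\sum_{t=0}^{H-1}|\alpha^-(a_t)|\,|\alpha^+(a_t)| .
\]
Combining this with \eqref{eq:payoff} and Lemma~\ref{lem:mix} yields $k^4V_H\le H(\lambda^2+P^2/m^2)$. Letting $H\to\infty$ completes the proof. \qed

\subsection{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
The claim is clear for $a=0$. Otherwise let $X=|a|^2$ and $p_\pm=|a^\pm|^2/X$. For any number $\ell$,
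\[
\lambda^2+\ell^2X-\frac{(\ell+\lambda)^2X}{1+X}=\frac{(\lambda-\ell X)^2}{1+X}.
\]
Average this over $\ell=k_\pm$ with weights $p_\pm$. The left side becomes $\lambda^2-\Gamma(a)$. Under these weights, $\ell X$ has mean $s_-+s_+$ and variance $p_-p_+(k_+-k_-)^2X^2=Ms_-s_+$.
\end{proof}

\begin{lemma}\label{lem:mix}
For every $a$, $\ \Gamma(a)+P\sqrt{s_-s_+}\le\lambda^2+P^2/m^2$.
\end{lemma}

\begin{proof}
If $|a|^2\le1$, Lemma~\ref{lem:identity} gives
\[
\lambda^2-\Gamma(a)\ge\tfrac12Ms_-s_+\ge P\sqrt{s_-s_+}-\frac{P^2}{2M},
\]
and $2M\ge m^2$. If $|a|^2>1$, then $s:=s_-+s_+\ge k^2|a|^2\ge2\lambda$. Hence
\[
\lambda^2-\Gamma(a)\ge\frac{(s/2)^2}{2|a|^2}\ge\frac{k^2s}8\ge\frac{k^2}4\sqrt{s_-s_+}\ge P\sqrt{s_-s_+}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:thread}
For a no-game, every copy satisfies $\E Y_t\le P\,\E\Ical_t$.
\end{lemma}

\begin{proof}
Condition on the innovations before round $t$, which fixes $r$. Write $\zeta_j=Z_{t+j-1}$. Then $\chi^j$ and $\psi^j$ are functions of $\zeta_1,\dots,\zeta_j$. Define $b_j=+1$ if $r\psi^j\ge0$ and $b_j=-1$ otherwise. Put
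\[
\Delta=2\sqrt{N\Ecal_t}+2\sqrt{\Ical_t},\qquad\text{so that}\qquad\Delta^2\le8N(\Ecal_t+\Ical_t).
\]

\emph{Rounding.} Each of $\chi^j_0-r$ and $\chi^N_j-\psi^j$, for $1\le j\le N$, is a sum of at most $N$ of the differences squared in $\Ecal_t$. So each has absolute value at most $\sqrt{N\Ecal_t}$. Also $|(\psi^j)^2-(\chi^j_0)^2|\le4\Ical_t$, so $\bigl||\psi^j|-|\chi^j_0|\bigr|\le2\sqrt{\Ical_t}$. Since $|\psi^j-b_jr|=\bigl||\psi^j|-|r|\bigr|$, we get
\begin{equation}\label{eq:round}
|\chi^j_0-r|\le\Delta,\qquad|\psi^j-b_jr|\le\Delta,\qquad|\chi^N_j-b_jr|\le\Delta .
\end{equation}
Let $\mathcal V$ be the event that $b$ violates a clause. For such a clause, $|1+\sum\pm b_i|\ge2$. Comparing with its term in $\Ecal_t$ gives $2|r|\le\sqrt{\Ecal_t}+4\Delta\le5\Delta$. Hence
\begin{equation}\label{eq:viol}
r^2\Pr(\mathcal V)\le\tfrac{25}4\,\E\Delta^2 .
\end{equation}

\emph{Using the game.} Say that the controller \emph{lies} at $j\in\Ccal$ if $b_j\ne\operatorname{sign}\zeta_j$. A player can simulate the controller as follows. For $j\in\Ccal$, she forms $\zeta_j$ by multiplying the coin by the modulus of a fresh Gaussian. For $j\notin\Ccal$, she samples $\zeta_j$ herself and plays $b_j$. She wins whenever there is no lie and $\mathcal V$ fails. Private randomness does not raise the value of the game, so with probability at least $1/2$ there is a lie or $\mathcal V$ holds.

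With probability at least $3/4$, all $|\zeta_j|$ are at least $1/(4N)$. Thus the sum $\Lambda$ of $|\zeta_j|$ over the lies satisfies
\[
\E\Lambda+\frac{\Pr(\mathcal V)}{4N}\ge\frac1{16N}.
\]
Together with \eqref{eq:viol} and $N\ge2$, this gives
\begin{equation}\label{eq:lies}
r^2\,\E\Lambda\ge\frac{r^2}{16N}-\E\Delta^2 .
\end{equation}

\emph{Bounding the reward.} Let $j\in\Ccal$ and $\varrho_j=|\chi^{j-1}_0|+|r|$. By \eqref{eq:round}, $|\psi^j\chi^{j-1}_0-b_jr^2|\le\Delta\varrho_j$. Since $0<\omega\le1$,
\[
\omega_{t+j-1}\psi^j\chi_0^{j-1}\zeta_j
\le r^2(b_j\zeta_j)_++\Delta\varrho_j|\zeta_j|
\le r^2(b_j\zeta_j)_++128N^2\Delta^2+\frac{\varrho_j^2\zeta_j^2}{512N^2}.
\]
The variable $\varrho_j$ is independent of $\zeta_j$, so $\E[\varrho_j^2\zeta_j^2]=\E\varrho_j^2\le8r^2+2\E\Delta^2$. Also $\sum_{j\in\Ccal}(b_j\zeta_j)_+=\sum_{j\in\Ccal}|\zeta_j|-\Lambda$. Summing over $j$ and using \eqref{eq:lies},
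\[
\E Y_t\le r^2\Bigl(|\Ccal|\sqrt{2/\pi}-\frac1{16N}+\frac1{64N}-\beta\Bigr)+130N^3\,\E\Delta^2-P\,\E\Ecal_t .
\]
The first term is nonpositive by \eqref{eq:beta}. Finally, $130N^3\Delta^2\le P(\Ecal_t+\Ical_t)$.
\end{proof}

\section{Inapproximability of the Optimal-Control Advantage}\label{app:hard}

The two hardness theorems follow from Proposition~\ref{prop:reduction} and Lemma~\ref{lem:game} by choosing $m$ and $\lambda$. By adding unused variables, we may assume that $N$ exceeds any given constant.

\subsection{Proof of Theorem~\ref{thm:main}: Hardness}

\begin{proof}
Take $m=2$ and $\lambda=P^2/\delta$. Then $12m^4=192$ and $k=\mathrm{poly}(N)$. A yes-game gives $k^4g\ge\lambda^2+2P^2$, and a no-game gives $k^4g\le\lambda^2+P^2/4$. Set $\theta=k^{-4}(\lambda^2+P^2)$ and $\varepsilon=k^{-4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mult}}

\begin{proof}
Take $\lambda=0$ and $\theta=P^2/(m^2k^4)$. A no-game gives $g\le\theta$. A yes-game gives $g\ge(\delta m/P)^2\theta$, which is at least $m\theta$ once $m\ge N^{15}$ and $N$ is large. Also $N\le L\le N^{c_0}\log_2m$ for an absolute constant $c_0$.

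For the first claim, take $m=2^{N^j}$, where $j$ is an integer with $(c_0+j)(1-\gamma)\le j$. Then $m\ge2^{L^{1-\gamma}}$. For the second, take $m=N^j$ with an integer $j\ge\max\{15,(c_0+1)c\}$. Then $m\ge L^c$ for large $N$, and both $12m^4$ and $1/\theta$ are polynomial in $N$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:control}}

\begin{proof}
For (i), use the instances of Theorem~\ref{thm:main}. For (ii), use those of the second claim of Theorem~\ref{thm:mult}, with exponent $c+1$. In both cases $\pi^{CE}=\pi^{OL}$ and $\kappa=\mathrm{poly}(N)$. Suppose that $\pi$ has the stated guarantee. By Proposition~\ref{prop:blocks}, we can compute $T=\mathrm{poly}(N)$ and a threshold $\theta'$ such that
\[
R_T(\pi,\pi^{OL})\ge\theta'+1\ \text{ for yes-games},\qquad R_T(\pi^\star,\pi^{OL})\le\theta'\ \text{ for no-games}.
\]
The cost of $\pi$ may have heavy tails, so we replace it by a bounded statistic.

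Let $W_t\succ0$ be the action weight in the fully observed Riccati recursion. Completing the square, as in \citet[Appendix~A]{maynard}, gives $R_T(\pi,\pi^{OL})=\E\sum_{t\le T}r_t$, where
\[
r_t=\tr\bigl(K_t^\top W_tK_t(\bsig-\Sigma_t)\bigr)-(u_t-K_t\xhat_t)^\top W_t(u_t-K_t\xhat_t).
\]
The trace lies in $[0,U]$ for some $U\lesssim n$. Call the subtracted term the deviation. Let $\tau$ be a stopping time that occurs only at a deviation of at least $U(T+1)$, and no later than the first deviation of at least $2U(T+1)$. This slack allows $\tau$ to be computed from rounded observations. Put $\Upsilon=\sum_{t\le T,\,t<\tau}r_t$.

The omitted terms have a nonpositive sum, so $\E\Upsilon\ge R_T(\pi,\pi^{OL})$. The policy that switches to CE at time $\tau$ has $r_t\ge0$ from then on, so $\E\Upsilon\le R_T(\pi^\star,\pi^{OL})$. Also $|\Upsilon|\le2U(T+1)^2$.

The actions have polynomial bit length, and each observation has conditional density at most $1$. Sampling the Gaussian noises to polynomially many bits therefore simulates the rounded observations with exponentially small error in total variation. By Hoeffding's inequality, polynomially many simulations estimate $\E\Upsilon$ within $1/3$ with high probability. This decides the game in BPP.
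\end{proof}

\subsection{Lemmas}

The following is a standard consequence of $\mathrm{IP}=\mathrm{PSPACE}$. See \citet{condon} for stronger statements of this kind.

\begin{lemma}\label{lem:game}
It is PSPACE-hard to distinguish yes-games from no-games.
\end{lemma}

\begin{proof}
Every language in PSPACE has a polynomial-length interactive proof with public fair coins, perfect completeness, and soundness error at most $1/2$ \citep{shamir,shen}. Take the bits of the transcript as variables, with the verifier's bits as the coins. Acceptance is decided by a polynomial-size circuit. Each of its gates can be expressed by exactly-one-in-three clauses with auxiliary variables \citep{schaefer}. Let the player choose the gate values and the auxiliary variables last. Finally, add unused variables until there are at least as many variables as clauses.
\end{proof}

\section{An Approximation Scheme}\label{app:alg}

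This section proves the two algorithmic results. Lemma~\ref{lem:tree} reduces a block policy to a finite tree. Lemma~\ref{lem:gram} expresses the payoff through quadratic forms. Lemma~\ref{lem:compress} removes the dependence on the dimension from the search.

Split $\R$ into $\nu\ge2$ intervals of equal Gaussian measure. In each, fix a rational number within $1/\nu$ of the conditional mean, and let $\bar Z_t$ be the number assigned to the interval containing $Z_t$. Then $|\bar Z_t|\le2\sqrt\nu$ and $\E\bar Z_t^2\le4$.

A \emph{tree} is a block policy of length $H$ that depends only on the intervals in which the innovations fall. We identify it with the vector $v$ that stacks the actions at its at most $\nu^H$ nodes. Put
\[
\bar V(v)=\E\,\Psi_H(u,\bar Z),\qquad \bar V_H=\sup_v\bar V(v).
\]

\subsection{Proof of Theorem~\ref{thm:scheme}}

\begin{proof}
Take $H=\lceil\kappa^{c_1}/\varepsilon^2\rceil$ and $\nu=\lceil\kappa^{c_1}/\varepsilon^4\rceil$ for a large absolute constant $c_1$. By Proposition~\ref{prop:blocks} and Lemma~\ref{lem:tree}, it suffices to find a tree $v$ with $\bar V(v)\ge\bar V_H-\varepsilon H/4$. We then return its repetition and a rational approximation $\hat g$ of $\bar V(v)/H$.

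The zero tree has $\bar V=0$. By Lemma~\ref{lem:tree}, we may therefore restrict $v$ to a ball of squared radius $O_*(H\nu^H)$. By Lemma~\ref{lem:gram}, on this ball $\bar V$ is a Lipschitz function of at most $3H^2\nu^H$ quadratic forms in $v$. The radius, the number and norms of the forms, and the Lipschitz constant are all at most $\exp(\mathrm{poly}(\kappa/\varepsilon))$. The forms are rational and can be computed exactly, because $\bsig$, $S_\infty$, and $q_\infty$ come from Lyapunov equations.

Rescale the ball and the forms, and apply Lemma~\ref{lem:compress} with $\eta=\exp(-\mathrm{poly}(\kappa/\varepsilon))$. This gives a subspace $E$ whose intersection with the ball contains a tree of value at least $\bar V_H-\varepsilon H/8$. Its dimension is at most doubly exponential in $\mathrm{poly}(\kappa/\varepsilon)$. Evaluate $\bar V$ on a sufficiently fine net of that intersection, and keep the best tree. The net has triply exponential size, independent of $n$ and $p$. Each evaluation takes time $\exp(\mathrm{poly}(\kappa/\varepsilon))\,\mathrm{poly}(L)$.
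\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Membership}

\begin{proof}
Take $H$ and $\nu$ as above, so that $|g-\bar V_H/H|\le\varepsilon/8$. Both are polynomial in the input size. By Lemmas~\ref{lem:tree} and~\ref{lem:gram}, restricting the actions to vectors with polynomially many bits lowers $\bar V_H$ by at most $\varepsilon/8$.

The restricted value is given by backward induction of depth $H$, which alternately maximizes over an action and averages over $\nu$ intervals. Evaluate it depth first, storing only the current path and the running maxima and sums. At each leaf, Lemma~\ref{lem:gram} gives $\Psi_H$ within $\varepsilon/8$ in polynomial time. This computes $g$ within $3\varepsilon/8$ in polynomial space.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:tree}
We have $|\bar V_H-V_H|\lesssim H\nu^{-1/4}$. Every tree with $\bar V(v)\ge-H$ satisfies $|v|^2\lesssim H\nu^H$ and has payoff $\bar V(v)+O_*(H\nu^{-1/4})$.
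\end{lemma}

\begin{proof}
The bounded intervals have total length at most $2\sqrt{2\log\nu}$. On the two unbounded intervals, the conditional variance is at most $1$. Hence
\[
\E(Z_t-\bar Z_t)^2\le\frac{8\log\nu+3}{\nu}\lesssim\nu^{-1/2}.
\]
Consider a block policy for which $\E\Psi_H(u,Z)$ or $\E\Psi_H(u,\bar Z)$ is at least $-H$. By \eqref{eq:coercive}, $\E|u|^2\lesssim H$, and the two expectations differ by $O_*(H\nu^{-1/4})$.

It remains to compare general block policies with trees. Each $Z_t$ is a function of the index of its interval and an independent uniform variable. Fixing the uniform variables turns a block policy into a tree, so $\E\Psi_H(u,\bar Z)\le\bar V_H$. This proves both payoff estimates. The bound on $|v|^2$ holds because every node is reached with probability at least $\nu^{-H}$.
\end{proof}

\begin{lemma}\label{lem:gram}
Define the symmetric matrix $\mathsf K\in\R^{H\times H}$ and the array $\mathsf D$ by
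\[
\mathsf K_{ts}=\sigma_z^2\mathbf 1\{s=t\}+u_t^\top CA^{t-s}\bsig C^\top u_s,\qquad
\mathsf D_{ts}=u_t^\top S_\infty A^{t-s}\bsig C^\top u_s\qquad(s\le t).
\]
Let $\mathsf J^s$ be the inverse of the submatrix of $\mathsf K$ with indices $0,\dots,s$. Then
\[
\Psi_H(u,Z)=-q_\infty(u)-2\sum_{i\le s<t<H}\mathsf D_{ti}\,\frac{\mathsf J^s_{si}}{\sqrt{\mathsf J^s_{ss}}}\,Z_s .
\]
For $|u|,|Z|\le\rho$, with $\rho\ge1$, this is Lipschitz in $(q_\infty,\mathsf K,\mathsf D)$ with constant $\mathrm{poly}(\kappa,H,\rho)$.
\end{lemma}

\begin{proof}
The formula is an identity in $(u,Z)$, so we may take $u$ deterministic. Then $\mathsf K$ is the covariance of the observations, and $\mathsf D_{ti}=\operatorname{Cov}(u_t^\top S_\infty x_t,y_i)$. Gaussian conditioning gives
\[
Z_s=\sum_{i\le s}\frac{\mathsf J^s_{si}}{\sqrt{\mathsf J^s_{ss}}}\,(y_i-\E y_i),\qquad
u_t^\top S_\infty\xih_t=\sum_{s<t}\operatorname{Cov}(u_t^\top S_\infty x_t,Z_s)\,Z_s ,
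\]
and the formula follows. The matrix $\mathsf K$ lies in the convex set $\kappa^{-1}I\preceq\mathsf K\preceq\mathrm{poly}(\kappa,H,\rho)I$. On this set, $\mathsf J^s$, its derivative in $\mathsf K$, and $1/\mathsf J^s_{ss}$ are polynomially bounded.
\end{proof}

Problems involving $\ell$ quadratic forms on $\R^d$ can be solved in time polynomial in $d$, with an exponent that grows with $\ell$ \citep{barvinok,grigoriev}. The last lemma gives an additive approximation with a fixed exponent. Its proof adapts the mechanism behind the convexity of the essential numerical range \citep{lipoon}, and uses the averaging argument of \citet{blackwell}.

\begin{lemma}\label{lem:compress}
Let $M_1,\dots,M_\ell$ be rational symmetric $d\times d$ matrices with $\sum_i\|M_i\|^2\le1$, and put $\bM(v)=(v^\top M_iv)_{i\le\ell}$. Let $\eta\in(0,1)$. In time $\exp(\mathrm{poly}(\ell/\eta))$ times a fixed polynomial in the input length, one can compute a subspace $E$ of dimension at most $\exp(\mathrm{poly}(\ell/\eta))$ with the following property. For every $v$ with $|v|\le1$, there is $v'\in E$ with $|v'|\le1$ and
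\[
|\bM(v)-\bM(v')|\le6\sqrt\eta .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\mathcal W$ be an $\eta$-net of the unit sphere in $\R^\ell$. Put $r=\lceil1/\eta\rceil$ and $E_0=\{0\}$. Given $E_j$ and $w\in\mathcal W$, compute a vector $x_{j,w}$ in the unit ball of $E_j^\perp$ that maximizes $\langle w,\bM(x)\rangle$ over this ball up to an error $\eta$. This is an approximate top eigenvector computation; the answer is zero if no eigenvalue is positive. Define
\[
E_{j+1}=E_j+\sum_iM_iE_j+\operatorname{span}\{x_{j,w}:w\in\mathcal W\},\qquad E=E_{2r^3}.
\]
Then $\dim E\le|\mathcal W|(\ell+1)^{2r^3}$.

We may take $x_{j,w}$ to be the exact projection onto $E_j^\perp$ of a vector with $O(\log(d/\eta))$ bits per entry. Each $E_j$ is then spanned by such vectors multiplied by at most $j$ of the matrices $M_i$. This bounds the bit lengths, and hence the running time. By construction,
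\begin{equation}\label{eq:band}
x\in E_j,\quad y\perp E_{j+1}\qquad\Longrightarrow\qquad x^\top y=0\ \text{ and }\ x^\top M_iy=0\ \text{ for all }i .
\end{equation}

\emph{Splitting $v$.} Consider the $r^2$ mutually orthogonal spaces $E_{j+2r}\cap E_j^\perp$, for $j=0,2r,\dots,2r^3-2r$. For one of them, the component $v_0$ of $v$ has norm at most $1/r\le\eta$. Fix this $j$, and write $v=v_-+v_0+v_+$ with $v_-\in E_j$ and $v_+\perp E_{j+2r}$. By \eqref{eq:band},
\[
|\bM(v)-\bM(v_-)-\bM(v_+)|=|\bM(v)-\bM(v-v_0)|\le2\eta .
\]
If $v_+=0$, take $v'=v_-$. Otherwise let $\tau=\bM(v_+/|v_+|)$.

\emph{Replacing $v_+$.} We choose $x_1,\dots,x_r$ in turn, with residuals $e_i=\sum_{h\le i}(\tau-\bM(x_h))$. Take $w\in\mathcal W$ within $\eta$ of the direction of $e_{i-1}$, or any $w$ if $e_{i-1}=0$. Set $x_i=x_{j+2i-1,w}$. Since $v_+\perp E_{j+2i-1}$, we have $\langle w,\tau-\bM(x_i)\rangle\le\eta$. Also $|\tau-\bM(x_i)|\le2$. Therefore
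\[
\langle e_{i-1},\tau-\bM(x_i)\rangle\le3\eta|e_{i-1}|\le6\eta r,
\qquad
|e_i|^2\le|e_{i-1}|^2+12\eta r+4 .
\]
Summing gives $|e_r|^2\le12\eta r^2+4r\le16\eta r^2$.

Put $v'=v_-+|v_+|\,r^{-1/2}\sum_ix_i\in E$. Since $x_i\in E_{j+2i}\cap E_{j+2i-1}^\perp$, all cross terms vanish by \eqref{eq:band}. Thus $|v'|\le1$ and
\[
\bM(v')=\bM(v_-)+\bM(v_+)-|v_+|^2e_r/r .
\]
The total error is at most $2\eta+4\sqrt\eta\le6\sqrt\eta$.
\end{proof}

\end{document}
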